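# Estimating a mean matrix under two moments: sharp limits of multiple affine shrinkage and adaptation beyond them

Claude

*Autonomous unpublished manuscript*

**Abstract** Beran (2008a) proved that multiple affine shrinkage estimators of a mean matrix attain their oracle risks when the errors are Gaussian, the numbers $q$ of responses and $s$ of blocks are fixed, and the signal-to-noise ratio is bounded. This paper replaces that theorem by finite-sample bounds that hold for every design and every mean, assuming independent error rows with covariance $\sigma^2I_q$. With known variance, the regret bound has the minimax order under Gaussian errors. For coordinate blocks and independent entries, it also has the minimax order under a moment condition of any order between two and four. With i.i.d. errors of finite variance and a consistent variance estimator, the affine oracle is attained if the block ranks $t_k$, which sum to $p$, satisfy $\sum_k\min(t_k,q)=o(p)$. Under the same assumptions on the errors and the variance estimator, a second estimator attains the loss of the best blockwise singular value shrinkage, chosen in hindsight, whenever $s=o(pq)$. Both dimension conditions are necessary under Gaussian errors.

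**Keywords** Efron–Morris fit · Minimax regret · Heavy tails · Singular value shrinkage · Universality

## 1 Introduction

Let the $n\times q$ response matrix be

$$Y=M+E, \tag{1}$$

where the columns of the unknown matrix $M$ lie in the range of a known design matrix $X$ of rank $p$. A chain of nested submodels splits $XX^+$ into nonzero, mutually orthogonal projections $P_1,\dots,P_s$ of ranks $t_1,\dots,t_s$. Write $\xi_i'$ for the rows of $E/\sigma$ and $\xi_{ij}$ for its entries. Two error models will be used.

- **(R)** The rows $\xi_i$ are independent, with mean zero and covariance $I_q$.
- **(I)** Condition (R) holds and all entries $\xi_{ij}$ are independent.

Let $|\cdot|$ be the Frobenius norm and $\|\cdot\|$ the spectral norm. Loss and risk are scaled so that least squares has risk one:

$$L(\hat M)=(pq\sigma^2)^{-1}|\hat M-M|^2,\qquad R(\hat M)=\mathrm EL(\hat M). \tag{2}$$

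The quality of an estimator $\hat\sigma\ge0$ of $\sigma$ is measured by

$$\delta=\mathrm E(\hat\sigma/\sigma-1)^2\le\sigma^{-2}\mathrm E|\hat\sigma^2-\sigma^2|. \tag{3}$$

Throughout, $C$ and $c_0$ denote positive absolute constants.

Beran (2008a) studied the candidates $\hat M(A)=\sum_kP_kYA_k$. Minimizing risk over symmetric shrinkage matrices or over orthogonal projections $A_k$ gives oracle estimators $\tilde M_{\rm sym}$ and $\tilde M_{\rm pro}$. Minimizing estimated risk gives $\hat M_{\rm sym}$, a sum of positive-part Efron and Morris (1972) fits, and $\hat M_{\rm pro}$. His Theorem 4 shows that the loss and estimated risk of each adaptive estimator converge to the oracle risk as $p\to\infty$. It assumes Gaussian errors, fixed $q$ and $s$, and bounded $p^{-1}|M|^2$. He points out that the distribution-free argument of Beran (2008b), written for $P_1=I_n$, does not extend to $s>1$.

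*Affine shrinkage.* Define

$$K(t)=\max_i\mathrm E\big[|\xi_i|^2\min(|\xi_i|^2,t)\big],\qquad \varepsilon=(pq)^{-1}\sum_{k=1}^sK(t_k)\le1. \tag{4}$$

Under (R) alone, Theorem 1 gives Beran's conclusions an explicit rate that depends only on $\varepsilon$ and $\delta$. It also bounds the *regret* $R(\hat M_{\rm sym})-R(\tilde M_{\rm sym})$ by $C(\varepsilon+\delta)$. This bound persists when the oracle may choose arbitrary matrices $A_k$ after seeing both $Y$ and $M$.

Theorem 2 supplies lower bounds. For known $\sigma$, coordinate projections, and independent errors with bounded moments of order $\mu\in[2,4]$, the minimax regret has exact order

$$p^{-1}\sum_{k=1}^s\big\{\min(t_k,q)+t_k^{2-\mu/2}\big\}, \tag{5}$$

and $\hat M_{\rm sym}$ attains it without knowing $\mu$.

The closest earlier bound is that of Matsuda (2022). For Gaussian errors, known variance and $t_k>q+1$, he showed that the Efron–Morris fit to a block exceeds the oracle's mean squared error by at most $2q(q+1)\sigma^2$. The Gaussian order of the upper bound is therefore already known, and no better constant is claimed here. Fathi et al. (2022) treat shrinkage of a non-Gaussian vector through Stein kernels and zero-bias couplings. The proof of Theorem 1 is instead geometric. It moves the error matrix to a nearby matrix for which the oracle identities hold exactly.

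*Spectral shrinkage.* When $q$ is comparable to the block ranks, Theorem 2 shows that no estimator attains the affine oracle uniformly in $M$ under Gaussian errors. A useful benchmark in that range is the oracle $\tilde M_{\rm spe}$, which keeps the singular vectors of each $P_kY$ and chooses their coefficients to minimize the actual loss. Its loss never exceeds that of $\hat M_{\rm sym}$ or $\hat M_{\rm pro}$. Put

$$\lambda_N=\max_{i,j}\mathrm E\big[\xi_{ij}^2\min(1,|\xi_{ij}|N^{-1/9})\big],\qquad \lambda=\sum_{k=1}^s\frac{t_k}p\,\lambda_{t_k+q}. \tag{6}$$

Under (I), Theorem 3 shows that an explicit estimator $\hat M_{\rm spe}$ has risk within $C(\lambda+\delta)$ of this oracle, for every $M$. If $\lambda$ and $\delta$ tend to zero uniformly, its maximum regret against the affine oracle is asymptotically no larger than the Gaussian minimax regret.

The form of the shrinker is not new. It smooths a coefficient in the unbiased risk formula of Stein (1974), much as Ledoit and Wolf (2022) do for covariance matrices. Gavish and Donoho (2017) found the optimal shrinker at fixed rank. Bun et al. (2016), Troiani et al. (2022), and Pourkamali and Macris (2024) derived its counterpart at high rank. The rigorous approximation in the last paper assumes Gaussian noise, a bounded signal and a bounded aspect ratio.

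For non-Gaussian noise, Lolas and Ying (2021) treat bounded symmetric signals with a limiting spectrum under four moments. Yun and Dudeja (2026) treat rotationally invariant random signals. Cipolloni et al. (2023) obtain much finer control of bulk singular vectors for square matrices with independent errors and higher moments. Theorem 3 needs only two moments, imposes no condition on the signal or the aspect ratio, and allows the dependence created by projecting the errors.

## 2 Oracle estimators

This section reduces the problem to a single block and records what each oracle does there. In Sect. 2 and in all proofs, units are chosen so that $\sigma=1$.

### 2.1 Affine and spectral oracles

Write $P_k=U_kU_k'$ with $U_k'U_k=I_{t_k}$. The $k$th *block* is $U_k'Y=U_k'M+U_k'E$. For the estimators considered here, $pqL$ is the sum of the squared errors in the blocks. When one block is under discussion, we write it as $Y=M+Z$, of size $t\times q$. If $a_i'$ are the rows of $U_k$, then

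$$Z=\sum_ia_i\xi_i',\qquad \sum_ia_ia_i'=I_t,\qquad |a_i|\le1. \tag{7}$$

Under (R), the mean squared error of $YA$ is

$$r(A)=t|A|^2+|M(I-A)|^2. \tag{8}$$

Let $\mathcal A_{\rm sym}$ consist of the symmetric matrices with spectrum in $[0,1]$, and $\mathcal A_{\rm pro}$ of the orthogonal projections. The oracles $\tilde M_{\rm sym}$ and $\tilde M_{\rm pro}$ minimize (8) over these classes in each block. If $w_j$ are the eigenvalues of $M'M$, the minima are $\sum_jtw_j/(t+w_j)$ and $\sum_j\min(t,w_j)$ respectively (Beran 2008a, Theorem 1).

Let $P_Y$ project onto the column space of $Y$. Among all matrices $YA$, the closest to $M$ is $P_YM=Y-P_YZ$.

Let $m=\min(t,q)$, and let $Y=\sum_{j=1}^ml_ju_jv_j'$ be any measurably chosen singular value decomposition. Put $z_j=u_j'Zv_j$. For every vector $y\in\mathbb R^m$,

$$\Big|\sum_j(l_j-y_j)u_jv_j'-M\Big|^2=|Z|^2-|z|^2+|y-z|^2. \tag{9}$$

The *oracle spectral estimator* $\tilde M_{\rm spe}$ takes $y=z$ in each block.

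### 2.2 Ideal errors

Call a $t\times q$ matrix $Z_0$ *ideal* if $Z_0'Z_0=tI_q$ and $M'Z_0=0$. If $t\ge2q$, ideal matrices exist, and we let $d$ be the Frobenius distance from $Z$ to the nearest one. If $t<2q$, we set $d=|Z|+\sqrt{tq}$.

**Lemma 1** *Under (R), $K(t)\ge q\min(q,t)/2$ and $\mathrm Ed^2\le CK(t)$.*

*Proof* The function $x^2t/(x+t)$ is convex and at most $x\min(x,t)$ on $[0,\infty)$. Jensen's inequality gives the first assertion. The second follows from it when $t<2q$.

Let $t\ge2q$ and write $K=K(t)$, so that $q^2\le2K$. Let $J$ project onto the orthogonal complement of the columns of $M$. Its rank is at least $t-q\ge q$. Let $\xi_i^\circ$ be $\xi_i1\{|\xi_i|^2\le t\}$ minus its mean. Then

$$\mathrm E|\xi_i-\xi_i^\circ|^2\le K/t,\qquad \mathrm E|\xi_i^\circ|^4\le16K,\qquad \operatorname{Cov}(\xi_i^\circ)\preceq I,\qquad q-\mathrm E|\xi_i^\circ|^2\le2K/t.$$

For $Z_1=J\sum_ia_i\xi_i^{\circ\prime}$ it follows that $\mathrm E|Z-Z_1|^2\le q^2+K$.

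The numbers $\pi_{ih}=a_i'Ja_h$ form a projection matrix whose rank lies between $t-q$ and $t$, and $Z_1'Z_1=\sum_{i,h}\pi_{ih}\xi_i^\circ\xi_h^{\circ\prime}$. By independence,

$$\mathrm E|Z_1'Z_1-\mathrm EZ_1'Z_1|^2\le16tK+2tq^2.$$

The matrix $tI-\mathrm EZ_1'Z_1$ lies between $0$ and $tI$ and has trace at most $q^2+2K$. Its squared norm is therefore at most $t(q^2+2K)$.

Form $Z_0$ by replacing every singular value $x$ of $Z_1$ with $\sqrt t$, choosing the left singular vectors in the range of $J$. This matrix is ideal. Since $(x-\sqrt t)^2\le(x^2-t)^2/t$, we obtain $\mathrm E|Z_1-Z_0|^2\le t^{-1}\mathrm E|Z_1'Z_1-tI|^2\le CK$. □

## 3 Adaptive estimators

### 3.1 Estimated risk and affine adaptation

Put $\hat t=t\hat\sigma^2$. In each block, Beran's estimators minimize

$$\hat r(A)=\hat t\,|A|^2+\operatorname{tr}\big[(I-A)^2(Y'Y-\hat tI)_+\big] \tag{10}$$

over $\mathcal A_{\rm sym}$ or $\mathcal A_{\rm pro}$. The estimated risk $\hat R$ is the sum of the minima divided by $pq\sigma^2$, to match the scale in (2).

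By his Theorem 2, $\hat M_{\rm pro}$ retains the singular values with $l_j^2>2\hat t$. The block of $\hat M_{\rm sym}$ is $Y-\phi_{\hat\sigma}(Y)$, where

$$\phi_c(Y)=\sum_j\phi_c(l_j)u_jv_j',\qquad \phi_c(l)=\min(l,tc^2/l).$$

### 3.2 Spectral adaptation

For a block, put $N=t+q$ and $\nu=|t-q|$. Given a bandwidth $\eta>0$, define

$$h_j=\nu\chi(l_j)+\sum_{i=1}^m\{\chi(l_j-l_i)+\chi(l_j+l_i)\},\qquad \chi(x)=\frac{x(x^2+8\eta^2)}{(x^2+4\eta^2)^2}. \tag{11}$$

Take $\eta=2^{\lfloor\log_2\hat\sigma\rfloor}N^{3/8}$. Let $\hat z$ be the point nearest to $\hat\sigma^2h$ in the ball of radius $\hat\sigma\sqrt{tq}$ about the origin, with $\hat z=0$ if $\hat\sigma=0$.

The *adaptive spectral estimator* $\hat M_{\rm spe}$ has blocks $\sum_j(l_j-\hat z_j)u_jv_j'$. Its estimated risk $\hat R(\hat M_{\rm spe})$ is the sum over blocks of $tq\hat\sigma^2-|\hat z|^2$, divided by $pq\sigma^2$.

*Example (Square pure noise).* Let $n=p=q\to\infty$, $s=1$, $M=0$ and $\hat\sigma=\sigma$, with i.i.d. errors from a fixed law. The affine and spectral oracles both have risk zero. By the quarter-circle law,

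$$R(\hat M_{\rm sym})\to\frac1\pi\int_1^2(x-x^{-1})^2\sqrt{4-x^2}\,dx=\frac{9\sqrt3}{4\pi}-1\approx0.24.$$

Theorem 3 gives $R(\hat M_{\rm spe})\to0$.

## 4 Finite-sample and asymptotic theory

### 4.1 Convergence of loss, risk, and estimated risk

**Theorem 1** *Assume (R). For every design, every $M$ and every $\hat\sigma$,*

$$\mathrm E\Big[L(\hat M_{\rm sym})-\min_AL(\hat M(A))\Big]\le C(\varepsilon+\delta), \tag{12}$$

*where the minimum is over arbitrary $q\times q$ matrices $A_1,\dots,A_s$. If $T$ is any of $L(\hat M_{\rm sym})$, $L(\tilde M_{\rm sym})$ and $\hat R(\hat M_{\rm sym})$, then*

$$\mathrm E|T-R(\tilde M_{\rm sym})|\le C\{(\varepsilon+\delta)^{1/2}+\delta\}. \tag{13}$$

*Inequality (13) also holds with "pro" in place of "sym" throughout.*

*Proof* In a block, put $e=\sqrt{tq}\,|\hat\sigma-1|$ and $D=d+e$. By Lemma 1, the sum of $\mathrm ED^2$ over the blocks is at most $Cpq(\varepsilon+\delta)$. Since $\phi_{\hat\sigma}(Y)$ has its columns in the range of $Y$, the block's contribution to the difference in (12) is $|P_YZ-\phi_{\hat\sigma}(Y)|^2/(pq)$. We show that

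$$|P_YZ-\phi_{\hat\sigma}(Y)|\le3D. \tag{14}$$

We also show that the two squared errors and the minimum of $\hat r$ all lie within a constant multiple of

$$\Delta=\sqrt{tq}\,D+D^2$$

of the minimum of $r$. Summing over blocks and applying the Cauchy–Schwarz inequality then proves the theorem.

Suppose first that $t<2q$. Each adaptive estimator changes each singular value by at most $\sqrt{2\hat t}$, and $\phi_{\hat\sigma}\le\sqrt{\hat t}$. Each oracle has error norm at most $|Z|+\sqrt{tq}$. The two minima are at most $tq$ and $\hat tq$. Thus (14) holds, and all the quantities being compared are at most $CD^2$.

Now let $t\ge2q$. Take a nearest ideal matrix $Z_0$ and put $Y_0=M+Z_0$. Then $Y_0'Y_0=tI+M'M$ and $Y_0'Z_0=tI$. Hence every singular value of $Y_0$ is at least $\sqrt t$, and

$$\phi_1(Y_0)=tY_0(Y_0'Y_0)^{-1}=P_{Y_0}Z_0.$$

It follows that

$$P_YZ-\phi_1(Y)=P_Y\big[(Z-Z_0)+\{\phi_1(Y_0)-\phi_1(Y)\}+(I-P_{Y_0})Z_0\big].$$

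The first term in brackets has norm $d$. The odd extension of $\phi_1$ is 1-Lipschitz, and a 1-Lipschitz function acts on symmetric matrices as a contraction in Frobenius norm. Applied to the symmetric dilations of $Y$ and $Y_0$, this bounds the second term by $d$.

For the third term, $\operatorname{rank}Y\le q=\operatorname{rank}Y_0$ gives

$$|P_Y(I-P_{Y_0})|^2\le q-\operatorname{tr}(P_YP_{Y_0})=|(I-P_Y)P_{Y_0}|^2.$$

Therefore

$$|P_Y(I-P_{Y_0})Z_0|\le\sqrt t\,|(I-P_Y)P_{Y_0}|\le|(I-P_Y)Y_0|=|(I-P_Y)(Y_0-Y)|\le d.$$

Finally, $|\phi_c(l)-\phi_1(l)|\le2\sqrt t\,|c-1|$, so replacing $\phi_1$ by $\phi_{\hat\sigma}$ costs at most $2e$. This proves (14).

For the remaining assertion, note that $|Y_0A-M|^2=r(A)$ exactly. Consequently,

$$\big|\,|YA-M|-r(A)^{1/2}\big|\le d\qquad\text{whenever }\|A\|\le1. \tag{15}$$

Let $\bar Y$ have the singular vectors of $Y$ and the singular values $\max(l_j,\sqrt{\hat t})$. The vector of singular values is 1-Lipschitz in Frobenius norm, so $|\bar Y-Y|\le D$ and $|\bar Y-Y_0|\le2D$. For $A\in\mathcal A_{\rm sym}$,

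$$r(A)=t(|A|^2-|I-A|^2)+|Y_0(I-A)|^2,$$

$$\hat r(A)=\hat t(|A|^2-|I-A|^2)+|\bar Y(I-A)|^2.$$

The first terms differ by at most $q|\hat t-t|\le2\Delta$.

Let $\tilde A$ and $\hat A$ minimize $r$ and $\hat r$ over either class. Comparison with $A=I$ gives $|Y_0(I-\tilde A)|^2\le2tq$ and $|\bar Y(I-\hat A)|^2\le2\hat tq$. Hence $|\hat r(A)-r(A)|\le C\Delta$ at both $A=\tilde A$ and $A=\hat A$. By the two minimizing properties, $r(\hat A)$ and $\hat r(\hat A)$ are within $C\Delta$ of $r(\tilde A)\le tq$. Inequality (15) transfers these bounds to the squared errors. □

*Remark 1* For Gaussian errors and fixed $q$ and $s$, $\varepsilon=O(1/p)$, so (3) and (13) imply Beran's Theorem 4. Suppose more generally that $q$ is fixed and the rows are i.i.d. from any fixed law satisfying (R). Then $K(t)/t\to0$. Blocks of rank at most $\ell$ account for at most $\ell s$ of the $p$ dimensions, so $\varepsilon\to0$ whenever $s=o(p)$.

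*Remark 2* Under (I), split $|\xi_i|^2$ into $\xi_{ij}^2$ and the sum of the other squares. This gives

$$K(t)\le q\min(q,t)+q\max_{i,j}\mathrm E\big[\xi_{ij}^2\min(\xi_{ij}^2,t)\big]. \tag{16}$$

If the $\xi_{ij}^2$ are uniformly integrable, for example i.i.d. from a fixed law, then (16) and Lemma 1 show that $\varepsilon\to0$ if and only if $\sum_k\min(t_k,q)=o(p)$.

### 4.2 Lower bounds

**Theorem 2** *Let $\sigma$ be known and let $\hat M$ be any estimator.*

*(a) Under Gaussian errors, for every design,*

$$\sup_M\{R(\hat M)-R(\tilde M_{\rm sym})\}\ge\frac1{24p}\sum_k\min(t_k,q).$$

*(b) Let the $P_k$ be diagonal and let $2\le\mu\le4$. Consider all $M$ and all error laws that satisfy (I) and $\mathrm E|\xi_{ij}|^\mu\le3^\mu$. Over this class, the maximum regret of $\hat M$ is at least $c_0$ times (5). That of $\hat M_{\rm sym}$, with $\hat\sigma=\sigma$, is at most $C$ times (5).*

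*(c) Under Gaussian errors, for every design,*

$$\sup_M\{R(\hat M)-R(\tilde M_{\rm spe})\}\ge\frac1{pq}\sum_k\min(t_k,q).$$

*Proof* We bound the regret averaged over priors that are independent across blocks. The contributions of the blocks then add, and it suffices to treat one block on the scale of squared error.

(a) For $q\ge2$ we count the dimensions of a set of low-rank matrices, as in Donoho and Gavish (2014). Put $m_0=\min(t,\lfloor q/2\rfloor)$ and

$$M=\begin{pmatrix}\ell I_{m_0}+W_{11}&W_{12}\\W_{21}&0\end{pmatrix},$$

where the entries of the $W$'s are independent $N(0,\omega)$. For every $\ell$, the Bayes risk is $m_0(t+q-m_0)\omega/(1+\omega)$.

As $\ell\to\infty$, $M$ is within $o(1)$ of a matrix of rank $m_0$, obtained by replacing the zero block with $W_{21}(\ell I+W_{11})^{-1}W_{12}$. By bounded convergence, the average oracle risk has upper limit at most $tm_0$. Letting $\omega\to\infty$ leaves a regret of at least $m_0(q-m_0)\ge q\min(t,q)/6$.

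For $q=1$, let $\omega$ take the values $\omega_\pm=(1\pm\theta)/2$ with equal probability, where $\theta^2=1/(t+2)$. Given $\omega$, draw $M$ from $N(0,(\omega^{-1}-1)I_t)$. Then $Y$ has the $N(0,I_t/\omega_\pm)$ density $f_\pm$, and the posterior mean given $\omega$ is $(1-\omega)Y$. The affine oracle does at least as well as this linear rule. Hence the average regret is at least

$$\mathrm E|\hat M-(1-\omega)Y|^2\ge\frac{\theta^2}4\int|y|^2\min(f_+,f_-)\,dy.$$

By the Cauchy–Schwarz inequality, the integral is at least

$$\frac{(\int|y|^2\sqrt{f_+f_-})^2}{\int|y|^2(f_++f_-)}=t(1-\theta^2)^{(t+2)/2}\ge t/2.$$

The regret is thus at least $1/24$.

(b) The upper bound follows from (12), (16) and $\min(x^2,t)\le|x|^{\mu-2}t^{2-\mu/2}$. Gaussian errors belong to the class, so (a) supplies the first term of (5).

For the second term, put $\omega=t^{1-\mu/2}/8$. Let $S$, $W_1$, $W_2$ be independent matrices with i.i.d. entries. Those of $W_1$ are $N(0,\omega)$ and those of $W_2$ are $N(0,1-\omega)$. Those of $S$ equal $\pm\sqrt{8t}$ with probability $\omega/(16t)$ each, and vanish otherwise. Put $W=W_1+W_2$. The observation $Y=S+W$ has two explanations:

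$$(M,Z)=(W_1,\,S+W_2)\qquad\text{or}\qquad(M,Z)=(S,\,W).$$

Both error laws are in the class, because $\mathrm ES_{ij}^2=\omega$ and $\mathrm E|S_{ij}|^\mu\le1$. Rows outside all blocks are taken to be Gaussian in both cases.

In the first case, the average oracle risk is at most $\mathrm E|W_1|^2=tq\omega$, and

$$\mathrm E|\hat M-W_1|^2=\mathrm E|\hat M-\omega W|^2+tq\omega(1-\omega).$$

In the second case, the oracle risk is at most $t$ times the number of nonzero entries of $S$, which averages to $tq\omega/8$. The two average regrets therefore sum to at least

$$\tfrac12\mathrm E|S-\omega W|^2-tq\omega^2-tq\omega/8\ge tq\omega/4=q\,t^{2-\mu/2}/32.$$

Summing over blocks and retaining the worse explanation proves (b).

(c) Take $M=\ell M_0+W$, where $M_0$ is rectangular diagonal with distinct positive diagonal entries and $W$ has i.i.d. $N(0,\omega)$ entries. The Bayes risk is $tq\omega/(1+\omega)$. As $\ell\to\infty$, $z_j\to Z_{jj}$. By (9) and dominated convergence, the oracle risk tends to $tq-m$. Now let $\omega\to\infty$. □

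### 4.3 Variance estimation

Suppose that $n>p$ and $\hat\sigma^2=|(I-XX^+)Y|^2/\{q(n-p)\}$. The residuals form a block of rank $n-p$ with mean zero. In any block, $\big||Z|-\sqrt{tq}\big|\le d$. Under (R), Lemma 1 therefore gives

$$\delta\le\frac{CK(n-p)}{q(n-p)}\qquad\text{for every }M.$$

Because $K(t)/t$ is nonincreasing, $\delta\le C\varepsilon$ whenever $n-p\ge\max_kt_k$. In that case, not knowing $\sigma$ leaves the order of (12) unchanged. Under (I), inequality (22) below also gives $\delta\le C\lambda_{n-p+q}$, which remains useful for large $q$.

## 5 Many responses

This section assumes (I) and analyzes $\hat M_{\rm spe}$. It uses the following matrix Rosenthal inequality (Mackey et al. 2014, Corollary 7.4). For independent centered symmetric matrices $X_\alpha$ with finite moments of order 28,

$$\mathrm E\operatorname{tr}\Big(\sum_\alpha X_\alpha\Big)^{28}\le C\operatorname{tr}\Big(\sum_\alpha\mathrm EX_\alpha^2\Big)^{14}+C\sum_\alpha\mathrm E\operatorname{tr}X_\alpha^{28}. \tag{17}$$

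Approximate integration by parts for resolvents goes back to Khorunzhy et al. (1996). The Lindeberg replacement is used as in Chatterjee (2006).

### 5.1 A resolvent inequality

Transpose the block, if necessary, to size $m\times(m+\nu)$. Put $Q=tq$, so that $mN/2\le Q\le mN$. Let

$$\mathcal Y=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix},$$

and let $\Pi_1,\Pi_2$ project onto the first $m$ and the last $m+\nu$ coordinates. The eigenvalues of $\mathcal Y$ are $\pm l_j$, with eigenvectors $(u_j,\pm v_j)/\sqrt2$, together with $\nu$ zeros whose eigenvectors lie in the range of $\Pi_2$.

By (7), the dilation of $Z$ is $\sum_\alpha\xi_\alpha T_\alpha$, where $\alpha$ indexes the $nq$ errors and

$$T_\alpha=a_ib_j'+b_ja_i',\qquad \sum_ia_ia_i'=\Pi_1,\qquad \sum_jb_jb_j'=\Pi_2.$$

One of these two families consists of the rows of $U_k$ and the other of the coordinate vectors of $\mathbb R^q$, both padded with zeros. The numbers $\tau_\alpha=\|T_\alpha\|=|a_i||b_j|$ satisfy $\tau_\alpha\le1$ and $\sum_\alpha\tau_\alpha^2=Q$.

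For $\zeta=x+\mathrm i\eta$, put

$$G=(\zeta-\mathcal Y)^{-1},\qquad \gamma(x)=\operatorname{Re}\operatorname{tr}G,\qquad \kappa(x)=\frac{2\eta^3}{\pi(x^2+\eta^2)^2},$$

$$\Psi=\sum_{j=1}^m\int\kappa(x-l_j)\{z_j-\gamma(x)\}^2dx.$$

The probability density $\kappa$ equals $k_\eta-\eta\,\partial_\eta k_\eta$, where $k_\eta$ is the Poisson kernel. Its convolution with $(x+\mathrm i\eta)^{-1}$ is therefore $(x+2\mathrm i\eta)^{-1}+\mathrm i\eta(x+2\mathrm i\eta)^{-2}$, whose real part is $\chi(x)$. Thus $h_j=\int\kappa(x-l_j)\gamma(x)dx$, and Jensen's inequality gives

$$|h-z|^2\le\Psi. \tag{18}$$

Note also that $\lambda_N\ge\frac38N^{-1/9}$, because $\mathrm E\xi_\alpha^21\{|\xi_\alpha|\ge1/2\}\ge3/4$.

**Lemma 2** *Suppose that $\lambda_N\le1/2$ and that $\eta$ is nonrandom with $N^{3/8}/4\le\eta\le2N^{1/2}$. Put $\theta=\eta/\sqrt N$. Then, for every $M$,*

$$\mathrm E\Psi\le CQ(\lambda_N+\theta^{8/9}).$$

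*Proof* Put $\beta=N^{1/8}$, so that $\eta\ge\beta^3/4$ and $\beta^{-1}\le C\lambda_N$.

*Step 1: Truncation.* Let $\psi(x)=\beta\tanh(x/\beta)$. Since $|x-\psi(x)|\le|x|\min(1,|x|/\beta)$, we have $1-\lambda_N\le\mathrm E\xi_\alpha\psi(\xi_\alpha)\le1$. Define

$$\tilde\xi_\alpha=\frac{\psi(\xi_\alpha)-\mathrm E\psi(\xi_\alpha)}{\mathrm E\xi_\alpha\psi(\xi_\alpha)}.$$

Writing $\partial_\alpha=\partial/\partial\xi_\alpha$, we have $|\tilde\xi_\alpha|\le4\beta$, $0\le\partial_\alpha\tilde\xi_\alpha\le2$ and $|\partial_\alpha^2\tilde\xi_\alpha|\le2/\beta$. Moreover,

$$\mathrm E\tilde\xi_\alpha=0,\quad \mathrm E\tilde\xi_\alpha\xi_\alpha=1,\quad \mathrm E(\tilde\xi_\alpha-\xi_\alpha)^2\le C\lambda_N,\quad \mathrm E|\tilde\xi_\alpha|\xi_\alpha^2\le C\beta\lambda_N.$$

Taylor expansion about zero shows that, for twice differentiable $f$,

$$|\mathrm E\tilde\xi_\alpha f(\xi_\alpha)-\mathrm Ef'(\xi_\alpha)|\le C\beta\lambda_N\sup|f''|. \tag{19}$$

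Let $\tilde Z$ be the block built from the $\tilde\xi_\alpha$, let $\tilde{\mathcal Z}=\sum_\alpha\tilde\xi_\alpha T_\alpha$ be its dilation, and put $\tilde z_j=u_j'\tilde Zv_j$. The matrix $Y$ keeps the original errors. We have

$$\mathrm E|Z-\tilde Z|^2\le CQ\lambda_N. \tag{20}$$

Since $\sum_\alpha T_\alpha^2\preceq NI$, inequality (17) gives

$$\mathrm E\operatorname{tr}\tilde{\mathcal Z}^{28}\le CN^{15},\qquad\text{and hence}\qquad\mathrm E\|\tilde{\mathcal Z}\|\le C\beta^5. \tag{21}$$

The quadratic form $|\tilde Z|^2$ in the $\tilde\xi_\alpha$ is defined by a projection of rank $Q$. Its mean is within $CQ\lambda_N$ of $Q$, and its variance is at most $C\beta^2Q$. As $\beta^2\le CQ\lambda_N$, (20) yields

$$\mathrm E(|Z|-\sqrt Q)^2\le CQ\lambda_N. \tag{22}$$

This last bound is trivial if $\lambda_N>1/2$, so it holds without restriction.

*Step 2: Two integrations by parts.* Define $\mathcal S[F]=\sum_\alpha T_\alpha FT_\alpha=\mathcal S_0[F]+\mathcal S_1[F]$, where

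$$\mathcal S_0[F]=\operatorname{tr}(\Pi_2F)\Pi_1+\operatorname{tr}(\Pi_1F)\Pi_2,\qquad \mathcal S_1[F]=\Pi_1F'\Pi_2+\Pi_2F'\Pi_1.$$

Then $\|\mathcal S_1[F]\|\le\|F\|$ and $\|\mathcal S[F]\|\le2\operatorname{rank}(F)\|F\|$. With $*$ denoting the conjugate transpose, put

$$B=GG^*,\qquad \Gamma=\mathcal S[B],\qquad H=\tilde{\mathcal Z}-\mathcal S[G+G^*].$$

All three matrices are real symmetric. Also, $\partial_\alpha G=GT_\alpha G$ and $\partial_\alpha B=GT_\alpha B+BT_\alpha G^*$.

Let each occurrence of $G^\sharp$ stand for either $G$ or $G^*$. The spectral theorem gives $\int|Ga|^2dx=\pi|a|^2/\eta$ for every fixed vector $a$. Hence

$$|\operatorname{tr}(T_\alpha G^\sharp WG^\sharp)|\le2\|W\|\,|Ga_i|\,|Gb_j|,\qquad \int|Ga_i|\,|Gb_j|\,dx\le\frac{\pi\tau_\alpha}\eta. \tag{23}$$

These bounds do not involve $M$.

Say that a matrix function $W$ has *order* $c$, where $c$ may be random, if

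$$\|\partial_\alpha^kW\|\le Cc\,\tau_\alpha^{\min(k,1)}\eta^{-k},\qquad k=0,1,2,$$

for every $\alpha$, every $x$ and every value of $\xi_\alpha$, the other errors being held fixed. Orders multiply under products. The resolvent has order $1/\eta$, and applying $\mathcal S$ multiplies the order by $N$. Step 1 and the inequality $N/\eta\le C\eta^2/\beta$ show that $H$ has order $\eta^2/\beta+\|\tilde{\mathcal Z}\|$.

Write $f_1\simeq f_2$ if $\eta^3|\mathrm E\int(f_1-f_2)dx|\le CQ\lambda_N$. Suppose that $F=G^\sharp WG^\sharp$ and that $W$ has order $c$ with $\mathrm Ec\le C/\beta$. Then $\partial_\alpha^2F$ has the same form, with a middle factor of norm at most $Cc\tau_\alpha/\eta^2$. By (23), the second derivative of $\int\operatorname{tr}(T_\alpha F)dx$ in $\xi_\alpha$ is at most $Cc\tau_\alpha^2/\eta^3$ in modulus. Applying (19) conditionally on the other errors and summing over $\alpha$ gives

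$$\operatorname{tr}(\tilde{\mathcal Z}F)\simeq\sum_\alpha\operatorname{tr}(T_\alpha\partial_\alpha F). \tag{24}$$

By (21), this applies to $F=BHB=G(G^*HG)G^*$. It also applies to $F=G\Gamma B=G(\Gamma G)G^*$, whose middle factor has order $N/\eta^3\le C/\beta$.

In either case, consider the terms in which $\partial_\alpha$ falls inside $\mathcal S$. The matrices $\partial_\alpha G$ and $\partial_\alpha B$ have rank at most four, so these terms have the form in (23) with $\|W\|\le C\tau_\alpha/\eta^4$. Their sum has integral at most $CQ/\eta^5$ in modulus and is $\simeq0$.

For $F=BHB$, the remaining terms on the right of (24) are

$$\operatorname{tr}(\mathcal S[G+G^*]BHB)+2\operatorname{Re}\operatorname{tr}(HG\Gamma B)+\sum_\alpha(\partial_\alpha\tilde\xi_\alpha)|G^*T_\alpha G|^2.$$

For $F=G\Gamma B$, they are

$$\operatorname{tr}(\mathcal S[G+G^*]G\Gamma B)+\operatorname{tr}(G\Gamma G\Gamma).$$

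Move the first term of each display to the left side of (24), and substitute the second relation into the first. This gives

$$|G^*HG|^2=\operatorname{tr}(HBHB)\simeq\sum_\alpha(\partial_\alpha\tilde\xi_\alpha)|G^*T_\alpha G|^2+2\operatorname{Re}\operatorname{tr}(G\Gamma G\Gamma). \tag{25}$$

Here $\Gamma$ may be replaced by $\Gamma_0=\mathcal S_0[B]$. Indeed, the change in the last trace is at most $CN\eta^{-4}|G\Pi_1||G\Pi_2|$. After integration and multiplication by $\eta^3$, this is at most $CN\sqrt Q/\eta^2\le CQ/\beta^2$.

*Step 3: The leading term is nonpositive.* Put $g_i=\operatorname{tr}(\Pi_iG)$ and $\rho_i=-\operatorname{Im}g_i=\eta\operatorname{tr}(\Pi_iB)$ for $i=1,2$. Then

$$\rho_1=\frac12\sum_{j,\pm}\frac\eta{(x\pm l_j)^2+\eta^2},\qquad \rho_2=\rho_1+\rho_0,\qquad \rho_0=\frac{\nu\eta}{|\zeta|^2}.$$

The sum in (25) is at most $8\rho_1\rho_2/\eta^2$.

Let a dot denote $\partial_\eta$. We have $\eta\Gamma_0=\rho_1I+\rho_0\Pi_1$, and the Cauchy–Riemann equations give $\operatorname{Re}\operatorname{tr}(\Pi_iG^2)=\dot\rho_i$. Therefore

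$$\eta^2\operatorname{Re}\operatorname{tr}(G\Gamma_0G\Gamma_0)=2\rho_1^2\dot\rho_1+\rho_1^2\dot\rho_0+2\rho_1\rho_0\dot\rho_1+\rho_0^2\operatorname{Re}\sum_j\frac{\zeta^2}{(\zeta^2-l_j^2)^2}.$$

The first term has integral $\frac23\partial_\eta\int\rho_1^3dx\le0$, because the Poisson semigroup contracts $L^3$. The last term also has a nonpositive integral: $\rho_0^2\zeta^2=\nu^2\eta^2/\bar\zeta^2$, and the residue at $x=\mathrm i\eta$ gives

$$\int\frac{dx}{\bar\zeta^2(\zeta^2-l^2)^2}=-\frac{16\pi\eta}{(l^2+4\eta^2)^3}.$$

For the two middle terms, use $\eta\dot\rho_i\le\rho_i$, which holds for each Poisson kernel. Thus

$$\eta^3\,\mathrm E\int|G^*HG|^2dx\le8\eta\,\mathrm E\int\rho_1\rho_2\,dx+6\,\mathrm E\int\rho_1^2\rho_0\,dx+CQ\lambda_N.$$

For $w=(u_j,v_j)/\sqrt2$, the number $w'Hw$ is within $2/\eta$ of $\tilde z_j-\gamma(x)$. Keep only these diagonal entries of $G^*HG$ and use (20). It follows that

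$$\mathrm E\Psi\le C\eta\,\mathrm E\int\rho_1\rho_2\,dx+C\,\mathrm E\int\rho_1^2\rho_0\,dx+CQ\lambda_N. \tag{26}$$

*Step 4: The spectral density.* Since $|\partial_\alpha g_1|,|\partial_\alpha g_2|\le2|Ga_i||Gb_j|$, the Efron–Stein inequality, applied pointwise and in $L^2(dx)$, gives

$$\operatorname{Var}g_i\le4Q/\eta^4,\qquad \int\operatorname{Var}g_1\,dx\le4\pi Q/\eta^3. \tag{27}$$

Let $\operatorname{Im}\zeta$ be $\eta$ or $2\eta$. Apply (19) to $\operatorname{tr}(T_\alpha G)$, whose second derivative is at most $C\tau_\alpha^3/\eta^3$ in modulus. The total error is at most $C\beta Q/\eta^3\le Cm$. Also,

$$\sum_\alpha\operatorname{tr}(T_\alpha GT_\alpha G)=2g_1g_2+O(m/\eta^2).$$

With (27), and writing $\bar\rho_i=\mathrm E\rho_i$, this yields

$$\bar\rho_1\bar\rho_2\le|\mathrm Eg_1\,\mathrm Eg_2|\le\mathrm E\sum_{j,\pm}\frac{|\tilde z_j|}{|\zeta\pm l_j|}+Cm. \tag{28}$$

Let $V=\sup_x\bar\rho_1(x+\mathrm i\eta)$, which is finite. An interval of length $2\eta$ contains on average at most $4\eta V$ of the points $\pm l_j$. Hence

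$$\mathrm E\sum_{j,\pm}|\zeta\pm l_j|^{-28/27}\le CV\eta^{-1/27}.$$

Since $\sum_j\tilde z_j^{28}\le\operatorname{tr}\tilde{\mathcal Z}^{28}$, Hölder's inequality and (21) bound the right side of (28) by

$$CN\{(V/\sqrt N)^{27/28}\theta^{-1/28}+1\}.$$

The left side is at least $\bar\rho_1^2$. Taking the supremum over $x$ and solving for $V$ gives

$$V\le C\sqrt N\,\theta^{-1/29},\qquad \bar\rho_1\bar\rho_2\le CN\theta^{-2/29}, \tag{29}$$

the second bound at both heights.

Put $\Lambda=\mathrm E\sum_j(l_j^2+4\eta^2)^{-1}$. At $\zeta=2\mathrm i\eta$ we have $\nu\Lambda\le\bar\rho_1\bar\rho_2$. If $\nu<N/2$, then $m>N/4$, and (29) gives $\nu\Lambda\le Cm\theta^{-2/29}$. If $\nu\ge N/2$, the Cauchy–Schwarz inequality in (28) gives $\nu\Lambda\le C\sqrt{Q\Lambda}+Cm$, whence $\nu\Lambda\le Cm$. In both cases, at height $\eta$,

$$\int\bar\rho_1\rho_0\,dx=2\pi\eta\nu\Lambda\le C\eta m\theta^{-2/29}.$$

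Combine this with (27), (29), $\int\rho_1dx=\pi m$ and $\int\rho_0dx=\pi\nu$. We obtain

$$\eta\,\mathrm E\int\rho_1\rho_2\,dx\le\pi\eta mV+C\eta^2m\theta^{-2/29}+CQ/\eta^2\le CQ(\theta^{28/29}+\lambda_N),$$

$$\mathrm E\int\rho_1^2\rho_0\,dx\le CV\eta m\theta^{-2/29}+C\nu Q/\eta^4\le CQ(\theta^{26/29}+\lambda_N).$$

Since $26/29>8/9$, substitution in (26) completes the proof. □

### 5.2 Convergence to the spectral oracle

The *orbit* of $M$ consists of the means in model (1) whose blocks have the same singular values as the blocks of $M$. Let $R^*(M)$ be the minimax risk over this orbit under Gaussian errors, when both the orbit and $\sigma$ are known.

**Theorem 3** *Assume (I). For every design, every $M$ and every $\hat\sigma$,*

$$0\le\mathrm E[L(\hat M_{\rm spe})-L(\tilde M_{\rm spe})]\le C(\lambda+\delta), \tag{30}$$

$$\mathrm E|\hat R(\hat M_{\rm spe})-L(\hat M_{\rm spe})|\le C\{(\lambda+\delta)^{1/2}+\delta\}, \tag{31}$$

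$$R(\hat M_{\rm spe})\le R^*(M)+C(\lambda^{1/12}+\delta). \tag{32}$$

*Proof* Fix a small absolute constant $\lambda_0\le1/2$. Blocks with $\lambda_N>\lambda_0$ satisfy all the block bounds below trivially, since $|\hat z|\le\hat\sigma\sqrt Q$ and $|z|\le|Z|$. Assume therefore that $\lambda_N\le\lambda_0$.

Put $D=\big||Z|-\sqrt Q\big|+\sqrt Q\,|\hat\sigma-1|$. By (22), $\mathrm ED^2\le CQ(\lambda_N+\delta)$. Off the event $1/2\le\hat\sigma\le2$, we have $|\hat z-z|\le|Z|+\hat\sigma\sqrt Q\le3D$.

On that event, $z$ lies within $D$ of the ball that defines $\hat z$. Projection onto the ball is a contraction, so

$$|\hat z-z|\le|\hat\sigma^2h-z|+D\le C(|h-z|+D).$$

On the same event, and in units where $\sigma=1$, the bandwidth takes at most three nonrandom values, all in $[N^{3/8}/4,2N^{3/8}]$. For each of them, $\theta^{8/9}\le CN^{-1/9}\le C\lambda_N$. Lemma 2 and (18) now give

$$\mathrm E|\hat z-z|^2\le CQ(\lambda_N+\delta).$$

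By (9), summing over blocks proves (30).

Again by (9), the estimated and actual squared errors in a block differ by at most $C(\sqrt Q\,D_1+D_1^2)$, where $D_1=D+|\hat z-z|$. This proves (31).

For (32), we compare $\mathrm E|z|^2$ with its value $\mathrm E_0|z|^2$ under Gaussian errors. Use the auxiliary bandwidth $\eta=\theta\sqrt N$ with $\theta=\lambda_N^{1/5}$, which lies in the range allowed by Lemma 2. Since $\gamma$ is odd,

$$\Phi:=\sum_j\int\kappa(x-l_j)\gamma(x)^2dx=\frac{2\eta^3}\pi\int\gamma(x)^2\operatorname{tr}(\Pi_1B^2)\,dx.$$

The triangle inequality gives $\big|\Phi^{1/2}-|z|\big|\le\Psi^{1/2}$. For Gaussian errors, the quantity corresponding to $\lambda_N$ is at most $CN^{-1/9}\le C\lambda_N$. For small enough $\lambda_0$, Lemma 2 thus applies under both laws, and under both

$$\mathrm E\big|\Phi-|z|^2\big|\le CQ\lambda_N^{4/45}.$$

The integrand of $\Phi$ is a product of three traces containing six resolvents in all. After $k\ge1$ differentiations in $\xi_\alpha$, at least one trace has the form in (23). Bound each of the other two by $N$ times the product of the norms of its factors. This gives

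$$|\partial_\alpha^k\Phi|\le CN^2\tau_\alpha^k\eta^{-2-k},\qquad k=2,3,$$

for all values of the errors.

Replace the errors one at a time by Gaussian variables and expand to second order. The first two moments agree, and each remainder is at most $C\tau_\alpha^2\theta^{-4}\xi^2\min(1,|\xi|/\eta)$, where $\xi$ is the removed or the inserted variable. Hence

$$|\mathrm E\Phi-\mathrm E_0\Phi|\le CQ\theta^{-4}\lambda_N=CQ\lambda_N^{1/5}.$$

It follows that $\big|\mathrm E|z|^2-\mathrm E_0|z|^2\big|\le CQ\lambda_N^{1/12}$. By (9) and concavity, $R(\tilde M_{\rm spe})$ differs from its Gaussian value by at most $C\lambda^{1/12}$.

It remains to show that the Gaussian value is at most $R^*(M)$. Give the orbit the prior obtained by multiplying each block on the left and right by independent Haar orthogonal matrices. Under Gaussian errors, the posterior mean of a block is an orthogonally equivariant function of that block. At a rectangular diagonal observation, invariance under sign changes forces the posterior mean to be diagonal. The Bayes estimator thus has the form in (9), and its loss is at least $L(\tilde M_{\rm spe})$. The Gaussian risk of $\tilde M_{\rm spe}$ is constant on the orbit, so it is at most $R^*(M)$. Together with (30), this proves (32). □

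*Remark 3* Suppose that the $\xi_{ij}^2$ are uniformly integrable, so that $\lambda_N\to0$ as $N\to\infty$. Blocks with $t_k+q\le\ell$ have total weight at most $\ell^2s/(pq)$ in (6). Hence $\lambda\to0$ whenever $s=o(pq)$. If also $\sup_M\delta\to0$, the spectral oracle is attained uniformly over all $M$. By Theorem 2(c), no estimator achieves this under Gaussian errors unless $s=o(pq)$.

*Remark 4* The risk of $\tilde M_{\rm sym}$ is constant on orbits and is the same under every error law satisfying (R). Thus (32) implies

$$\sup_M\{R(\hat M_{\rm spe})-R(\tilde M_{\rm sym})\}\le\inf_{\hat M}\sup_M\{R_0(\hat M)-R(\tilde M_{\rm sym})\}+C\big(\lambda^{1/12}+\sup_M\delta\big),$$

where $R_0$ is the Gaussian risk. Under the conditions of Remark 3, $\hat M_{\rm spe}$ therefore comes asymptotically at least as close to the affine oracle, in maximum regret, as any estimator can under Gaussian errors. This includes the dimensions in which that oracle is unattainable.

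*Remark 5* The exponents $1/9$ and $1/12$ are not claimed to be optimal. Theorem 1 extends to a known positive definite row covariance by whitening the data and the loss; an unknown general covariance is not treated. For particular non-Gaussian laws, entrywise transformations can improve on purely spectral estimators (He et al. 2026; Yun and Dudeja 2026), and Theorem 3 makes no comparison with such procedures.
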